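# The cost of quadratic convergence for vector extrapolation and other deterministic fixed-point methods

Claude

*Autonomous unpublished manuscript*

*Abstract*

Suppose that the Jacobian of a map $G$ at its fixed point has a minimal polynomial of degree at most $d$. A cycle of polynomial extrapolation then uses at most $d+1$ evaluations of $G$ and, under a nondegeneracy condition, squares the error. We ask whether another method can be cheaper. We consider contractions of $\mathbb R^p$ with a Lipschitz derivative, and all deterministic methods, with unlimited memory, that query values of $G$ and Jacobian-vector products. For every $d\ge 4$ we prove that the number of queries needed to guarantee the accuracy $\varepsilon$ in all dimensions $p$ is
$$(d+1)\log_2\log(1/\varepsilon)+\mathrm O(1).$$
This number is attained by a regularized form of reduced rank extrapolation. For $d=2$ and $d=3$ our upper and lower bounds do not match, and for $d=1$ the formula is false.

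*Keywords:* Polynomial extrapolation methods, nonlinear equations, quadratic convergence, optimal order, lower complexity bounds.

## 1. Introduction and notations

The minimal polynomial extrapolation (MPE), the reduced rank extrapolation (RRE) and the epsilon algorithms solve a system $x=G(x)$ by cycles: a few iterates of $G$ are computed and extrapolated, and the iteration is restarted from the result. Surveys are given in [5,9]. Let $x^*$ be the solution and $J=G'(x^*)$. If the minimal polynomial of $J$ has degree $d$, a cycle of MPE or RRE needs at most $d+1$ evaluations of $G$, however large the dimension is.

Quadratic convergence of such cycles was asserted by Brezinski [4], Gekeler [7] and Skelboe [16]. Smith, Ford and Sidi [17] found the arguments incomplete. Jbilou and Sadok [10] gave a proof for MPE and RRE when $G'$ is Lipschitz and the normalized differences of the iterates remain uniformly independent. Sidi [15] studied RRE under a related hypothesis.

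These results give the order $2^{1/(d+1)}$ per evaluation, and there is reason to expect that it can be improved. If the minimal polynomial were known, $d$ evaluations per cycle would suffice. Each cycle computes an approximation of this polynomial, and the restart throws it away. A method with memory, such as those of Anderson and Broyden, might therefore save the last evaluation in at least a fraction of the cycles. For $d=1$ such a saving does occur, since the secant method is more efficient than Steffensen's. We shall prove that in high dimension and in the worst case it is impossible for every $d\ge4$.

For $0<R\le 1$, let $\mathcal G(p,d,R)$ be the set of differentiable maps $G:\mathbb R^p\to\mathbb R^p$ such that
$$\|G'(x)\|\le \tfrac12,\qquad \|G'(x)-G'(y)\|\le\|x-y\|\quad\text{for all }x,y, \tag{1.1a}$$
$$\|x^*\|\le R,\qquad\text{the minimal polynomial of }J\text{ has degree at most }d. \tag{1.1b}$$
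A *query* at a point $x$ is one of the operations $\ell(G)=G(x)$ and $\ell(G)=G'(x)v$. In the first case we put $v=0$. A *deterministic method* chooses its $n$th query $\ell_n$, with point $x_n$ and direction $v_n$, as an arbitrary function of the preceding answers. After $N$ queries it returns a point $x_{N+1}$. Arithmetic and storage are free. The extrapolation, Anderson, Broyden and Newton–GMRES methods are all of this kind.

Let $N_d(\varepsilon)$ be the least $N$ such that, for every $p$, some deterministic method guarantees $\|x_{N+1}-x^*\|\le\varepsilon$ on $\mathcal G(p,d,R)$. Our main result is that, for fixed $d\ge 4$ and $R$,
$$N_d(\varepsilon)=(d+1)\log_2\log(1/\varepsilon)+\mathrm O(1),\qquad \varepsilon\to0. \tag{1.2}$$
Thus no such method can guarantee a saving of more than a bounded number of queries, over the whole computation, on regularized RRE cycles. The lower bound for $N$ queries holds in every dimension $p\ge3d(N+1)$.

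The new part of (1.2) is the lower bound. We know of no earlier one for this class of problems. For linear equations the optimality of Krylov methods was studied by Nemirovsky [11]. For contractions with no assumption on the spectrum, the known lower bounds decrease geometrically; see [8]. A term $\log\log(1/\varepsilon)$ appears, up to a constant factor, in the lower bound of [1] for second-order minimization methods. Maximal orders of iterations were studied by Brent, Winograd and Wolfe [3] and by Woźniakowski [18]. From them we take the principle of comparing two problems that give the same information. The use of orthogonal maps to control the new directions tried by a method is due to Nemirovsky and Yudin [12].

Section 2 gives the upper bound. Section 3 introduces a family of fixed-point problems, and Section 4 uses it to prove the lower bound.

All spaces are real. Vectors carry the Euclidean or Hilbert norm, and operators carry the induced norm. The norm of a polynomial with scalar or vector coefficients is the largest norm of its coefficients. We write $a\lesssim b$ or $a=\mathrm O(b)$ when $\|a\|\le cb$ with $c$ depending only on $d$. In formulas for the number of queries, the term $\mathrm O(1)$ may also depend on $R$.

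## 2. The regularized RRE algorithm

Example 7 of [10] shows that a cycle of RRE need not square the error when the differences $\Delta s_i=s_{i+1}-s_i$ are almost dependent. We avoid this by the Tikhonov regularization of Scieur, d'Aspremont and Bach [14], with parameter $\|\Delta s_0\|^4$. A cycle starting from $x^k\ne x^*$ is as follows:

- set $s_0=x^k$ and $s_{i+1}=G(s_i)$ for $i=0,\dots,d$;
- among the vectors $\gamma\in\mathbb R^{d+1}$ with $\sum_i\gamma_i=1$, find the one that minimizes
$$\Big\|\sum_{i=0}^d\gamma_i\,\Delta s_i\Big\|^2+\|\Delta s_0\|^4\,\|\gamma\|^2; \tag{2.1}$$
- set $x^{k+1}=\sum_{i=0}^d\gamma_is_i$.

A cycle uses $d+1$ values of $G$ and no derivative.

**Property 1.** *If $G\in\mathcal G(p,d,R)$, then $\|x^{k+1}-x^*\|\lesssim\|x^k-x^*\|^2$.*

**Proof.** Put $h=\|x^k-x^*\|$. By (1.1a) we have $\|s_i-x^*\|\le h$, $h/2\le\|\Delta s_0\|\le 3h/2$, and
$$\Delta s_i=(J-I)(s_i-x^*)+\mathrm O(h^2),\qquad s_i-x^*=J^i(s_0-x^*)+\mathrm O(h^2). \tag{2.2}$$
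Let $\sum_{i=0}^d\zeta_it^i$ be the minimal polynomial of $J$ divided by its value at $1$. Its zeros have modulus at most $\frac12$, so $\sum|\zeta_i|\le3^d$. From (2.2) we get
$$\sum\zeta_is_i-x^*=\mathrm O(h^2),\qquad \sum\zeta_i\,\Delta s_i=\mathrm O(h^2). \tag{2.3}$$
The minimum of (2.1) is therefore $\mathrm O(h^4)$. Hence $\sum\gamma_i\Delta s_i=\mathrm O(h^2)$ and $\gamma=\mathrm O(1)$. The first relation in (2.2) now gives $(J-I)(x^{k+1}-x^*)=\mathrm O(h^2)$, and $\|(J-I)^{-1}\|\le2$. □

Starting from $0$, a bounded number of steps $x\leftarrow G(x)$ makes the error small enough for Property 1 to give quadratic convergence. Consequently, for every $d\ge1$,
$$N_d(\varepsilon)\le(d+1)\log_2\log(1/\varepsilon)+\mathrm O(1). \tag{2.4}$$

## 3. A family of fixed-point problems

From now on $d\ge2$. We work in a separable infinite-dimensional Hilbert space $\mathcal H$ containing $\mathbb R^p$, and return to $\mathbb R^p$ at the end. Our maps will be affine near the solution, with a different perturbation on each of a sequence of nested shells.

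*The radii*

Let $\sigma=R/(2\sqrt d)$ and $0<\eta\le\frac1{20}$. The number $\eta$ will be fixed in the proof of Theorem 7, and no constant in Property 2 or Lemmas 3–6 depends on it. We set $r_m=\sigma$ for $m\le0$, and
$$b_n=\min\big(r_{n-d}^2,\ r_{n-2d+1}^3\big),\qquad r_{n+1}=\eta^{n+1}b_n,\qquad n\ge0. \tag{3.1}$$
By induction $b_n$ is nonincreasing, $b_n\le\sigma$, and $r_{n+1}\le\eta r_n$ for $n\ge0$.

*Frames*

Let $\mathcal U$ be another separable infinite-dimensional Hilbert space. We form the Hilbert sums
$$\mathcal K=\bigoplus_{m\ge1}(\mathcal H\times\mathbb R),\qquad \mathcal X=\mathbb R\times\mathcal U\times\mathcal K .$$
A *frame* consists of real numbers $\lambda_1,\dots,\lambda_d$, bounded projections $P_1,\dots,P_d$ of $\mathcal H$ with $\sum P_j=I$ and $P_jP_l=0$ for $j\ne l$, and a bounded operator $\Gamma:\mathcal X\to\mathcal H$. The distance between two frames is the largest of the numbers $|\lambda_j-\tilde\lambda_j|$, $\|P_j-\tilde P_j\|$ and $\|\Gamma-\tilde\Gamma\|$.

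A frame is *standard* if $\lambda_j=1-j/(4d)$, the $P_j$ are orthogonal projections, and every $P_j\Gamma$ is an isometry. To obtain one, identify $\mathcal H$ with $\mathcal X^d$ and put $\Gamma\xi=(\xi,\dots,\xi)$. A frame is *admissible* if it is within $\tau_0=1/(32d)$ of a standard one.

With a frame we associate
$$A=\sum_j\lambda_jP_j,\qquad z=-\sigma\,\Gamma(1,0,0),\qquad K=\Gamma(0,0,\cdot),$$
and we write $\Gamma\mathcal U$ for the range of $\Gamma(0,\cdot,0)$. For an admissible frame we have
$$\tfrac12\le\lambda_j\le1,\quad |\lambda_j-\lambda_l|\ge\tfrac1{8d}\ \ (j\ne l),\quad \|P_j\|\le2,\quad\|\Gamma\|\le2\sqrt d,\quad\|I-A\|\le\tfrac38, \tag{3.2}$$
$$\|P_j\Gamma\xi\|\ge\tfrac12\|\xi\|\qquad(\xi\in\mathcal X,\ 1\le j\le d). \tag{3.3}$$
In particular $\|z\|\le R$, and $\Gamma\mathcal U$ has infinite dimension.

*The maps*

Take an admissible frame and *centres* $c_1,\dots,c_n\in\mathcal H$ such that
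$$\|z-c_m\|\le r_m/4,\qquad 1\le m\le n. \tag{3.4}$$
Fix a $C^\infty$ function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Put $\theta_m(x)=\theta(\|x-c_m\|/r_m)$ for $1\le m\le n$, and $\theta_m=0$ for $m\le0$. Let $\omega:\mathcal H\to\mathcal K$ have the components
$$\omega_m(x)=\beta\,\big(\theta_m(x)-\theta_{m-1}(x)\big)\,\big(r_m(x-c_m),\ r_m^2\big),\qquad 1\le m\le n,$$
and $\omega_m=0$ for $m>n$. We define
$$F(x)=A(x-z)+K\omega(x),\qquad G(x)=x-F(x). \tag{3.5}$$

**Property 2.** *There is $\beta>0$, depending only on $d$, for which every such $G$ is of class $C^\infty$ and satisfies (1.1a) on $\mathcal H$. Moreover $G(z)=z$ and $G'(z)=I-A$.*

**Proof.** Let $D_m$ be the closed ball with centre $c_m$ and radius $r_m$. From (3.4) and $r_{m+1}\le r_m/20$ we get
$$D_{m+1}\subset\{x:\|x-c_m\|<r_m/2\},\qquad 1\le m<n. \tag{3.6}$$
So the supports of $\omega_m$ and $\omega_l$ are disjoint when $|m-l|\ge2$.

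For $l\in\{m-1,m\}$ with $l\ge1$, the first and second derivatives of $\theta_l$ are $\mathrm O(r_l^{-1})$ and $\mathrm O(r_l^{-2})$, and they vanish outside $D_l$. On $D_l$ the vector $(r_m(x-c_m),r_m^2)$ is $\mathrm O(r_mr_l)$. It follows that $\omega'$ and $\omega''$ are $\mathrm O(\beta)$. We choose $\beta$ so that $\|K\omega'\|\le\frac18$ and $\|K\omega''\|\le1$. Finally, $\omega$ vanishes near $z$ by (3.4). □

*Models*

A *model of length $n\ge 0$* consists of an admissible frame, centres satisfying (3.4), and queries $\ell_1,\dots,\ell_n$ such that, with $f_i=\ell_i(F)$,
$$\|x_i-c_i\|\ge r_i,\qquad x_i,\,v_i\in\operatorname{span}\{f_1,\dots,f_{i-1}\}+\Gamma\mathcal U,\qquad 1\le i\le n. \tag{3.7}$$

A query can be applied to any smooth scalar or vector function $g$ on $\mathcal H$. For $y\in\mathbb R^n$ we write
$$y[g]=\sum_{i=1}^ny_i\,\ell_i(g),\qquad Ey=y[e],\qquad \Omega y=y[\omega],$$
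where $e(x)=x-z$. The vector $\ell_i(\mathrm{id})$ is $x_i$ or $v_i$. By (3.7) there are therefore a strictly upper triangular $n\times n$ matrix $C$ and a linear map $U:\mathbb R^n\to\mathcal U$ such that
$$y[\mathrm{id}]=(Cy)[F]+\Gamma(0,Uy,0). \tag{3.8}$$
We set
$$My=\big(\sigma\,y[1],\ Uy,\ \Omega Cy\big)\in\mathcal X,\qquad T(t)=(I-tC)^{-1}=\sum_{i\ge0}t^iC^i .$$

**Lemma 3.** *In a model of length $n$, the following hold for $y\in\mathbb R^n$ and every integer $m\le n$.*

(i) *For every smooth $g$, the quantity $y[(1-\theta_m)g]$ depends only on the coordinates $y_i$ with $i>m$.*

(ii) *$r_m\|y[\theta_me]\|+r_m^2\,|y[\theta_m]|\lesssim\|\Omega y\|$.*

(iii) *$E-AEC=\Gamma M$. Consequently $P_jE=P_j\Gamma MT(\lambda_j)$ and $\|MT(\lambda_j)y\|\le2\|P_jEy\|$.*

**Proof.** Statements (i) and (ii) are trivial for $m\le0$, so let $m\ge1$.

(i) For $i\le m$, (3.6) and (3.7) give $\|x_i-c_m\|\ge r_m$. Thus $1-\theta_m$ and its derivative vanish at $x_i$.

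(ii) Put $\psi_l=\theta_l-\theta_{l-1}$. The $l$th component of $\Omega y$ gives
$$|y[\psi_l]|\lesssim r_l^{-2}\|\Omega y\|,\qquad \|y[\psi_l\cdot(\mathrm{id}-c_l)]\|\lesssim r_l^{-1}\|\Omega y\|.$$
With (3.4) we obtain $\|y[\psi_le]\|\lesssim r_l^{-1}\|\Omega y\|$. We sum over $1\le l\le m$, using $r_m/r_l\le20^{l-m}$.

(iii) We have $Ey=y[\mathrm{id}]-y[1]z$ and $(Cy)[F]=AECy+K\Omega Cy$. So (3.8) gives the first identity. Applying $P_j$ to it yields $P_jE(I-\lambda_jC)=P_j\Gamma M$, and the inequality follows from (3.3). □

## 4. Optimality theorem

We shall show that in a model of length $n$ the solution can be moved by about $b_n$ without changing any answer. For $q\in\mathbb R^n$ we put
$$\bar q=C^{d-1}q,\qquad \|q\|_*=\|\Omega q\|+\sum_{i=0}^{d-2}\|MC^iq\| .$$
This is a seminorm, and
$$\|\Omega C^iq\|\le\|q\|_*\qquad\text{for }0\le i\le d-1. \tag{4.1}$$
By Lemma 3(iii), a small value of $\|q\|_*$ implies that $EC^{d-1}q,\dots,ECq,Eq$ is almost a Krylov sequence for $A$.

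Three lemmas precede the theorem. The first is a quantitative form of the fact that $2d-1$ queries cannot contain two independent Krylov sequences of length $d$.

**Lemma 4.** *Let $C$ be a strictly upper triangular $n\times n$ matrix. Let $B$ be a linear map from $\mathbb R^n$ into a Hilbert space such that $By$ depends only on the coordinates $y_i$ with $i>n-2d+1$. Write*
$$BT(t)q=L_q(t)+t^{d-1}H_q(t),\qquad L_q(t)=\sum_{i=0}^{d-2}t^iBC^iq,\quad H_q(t)=BT(t)\bar q .$$
*Then $\deg H_q\le d-1$. For all $q,q'$ and every linear form $\varphi$ of norm one,*
$$\|\varphi(H_q)H_{q'}-\varphi(H_{q'})H_q\|\lesssim\|L_q\|\,\|H_{q'}\|+\|L_{q'}\|\,\|H_q\| . \tag{4.2}$$

**Proof.** Since $C$ is upper triangular, we may delete the coordinates on which $B$ does not depend. So we assume $n\le2d-1$. Then $C^{2d-1}=0$, which bounds the degree of $H_q$.

Let $\varphi'$ be a second linear form of norm one. For vector polynomials $V,W$ write $V\wedge W=\varphi(V)\varphi'(W)-\varphi(W)\varphi'(V)$. As $\det(I-tC)=1$, Schur's formula gives
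$$BT(t)q\wedge BT(t)q'=\begin{vmatrix}I-tC&q&q'\\ \varphi B&0&0\\ \varphi'B&0&0\end{vmatrix}.$$
Every nonzero term in the expansion of this determinant contains exactly $n-2$ entries of $I-tC$. Its degree is thus at most $2d-3$. The same polynomial equals
$$L_q\wedge L_{q'}+t^{d-1}\big(L_q\wedge H_{q'}+H_q\wedge L_{q'}\big)+t^{2d-2}H_q\wedge H_{q'},$$
and $L_q\wedge L_{q'}$ has degree at most $2d-4$. Hence each coefficient of $H_q\wedge H_{q'}$ is the opposite of a coefficient of $L_q\wedge H_{q'}+H_q\wedge L_{q'}$. Taking the supremum over $\varphi'$ gives (4.2). □

The next lemma is the main step. Either the answers contain no accurate Krylov sequence from which the solution could be computed, or they contain one and some eigenvalue is not yet known well enough to use it.

**Lemma 5.** *In a model of length $n$ there exist an index $j$, a number $\delta=\mathrm O(1)$ and a vector $w\in P_j\mathcal H$ with $\|w\|=b_n$ such that*
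$$\big\|\delta\,P_jE\bar q-\bar q[1]\,w\big\|\lesssim\|q\|_*\qquad\text{for all }q\in\mathbb R^n. \tag{4.3}$$

**Proof.** The case $n=0$ is trivial. For $n\ge1$ let
$$k=n-d,\qquad m=n-2d+1,\qquad S=\sup\{|\bar q[1]|:\|q\|_*\le1\},\qquad\kappa=r_k^2S .$$
Lemma 3(i) gives $\bar q[1]=\bar q[\theta_n]$, so $S$ is finite by Lemma 3(ii) and (4.1). Since the dimension is finite, there is $q_0$ with $\|q_0\|_*\le1$ and $\bar q_0[1]=S$.

Let $\kappa_0\ge 1$ be a sufficiently large constant depending only on $d$. If $\kappa\le\kappa_0$, then (4.3) holds with $\delta=0$ and any $w\in P_1\mathcal H$ of norm $b_n\le r_k^2$. We now suppose that $\kappa>\kappa_0$.

(a) *The polynomials $H_q$.* Put $E_my=y[(1-\theta_m)e]$, and define $B:\mathbb R^n\to\mathcal H\times\mathbb R\times\mathbb R$ by
$$By=\Big(r_m(E_my-AE_mCy),\ \ r_m^2\,y[1-\theta_m],\ \ r_k^2\,y[1-\theta_k]\Big).$$
Since $k\ge m$, Lemma 3(i) shows that $B$ satisfies the hypothesis of Lemma 4. By Lemma 3(iii),
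$$E_my-AE_mCy=\Gamma My-y[\theta_me]+A\,(Cy)[\theta_me].$$
We use Lemma 3(ii), the bounds $\|\Omega Cy\|\le\|My\|$ and $\sigma|y[1]|\le\|My\|$, and $r_k^2\le r_m^2\le\sigma\le 1$. They give
$$\|By\|\lesssim\|My\|+\|\Omega y\|. \tag{4.4}$$
In particular $\|L_q\|\lesssim\|q\|_*$.

Denote the three components of $H_q$ by $H_q^{(1)},H_q^{(2)},H_q^{(3)}$. We claim that, for every $q$ and $j$,
$$P_jH_q^{(1)}(\lambda_j)=r_mP_jE\bar q+\mathrm O(\|q\|_*), \tag{4.5}$$
$$H_q^{(2)}(0)=r_m^2\,\bar q[1]+\mathrm O(\|q\|_*), \tag{4.6}$$
$$H_q^{(3)}\text{ is constant and equal to }r_k^2\,\bar q[1]+\mathrm O(\|q\|_*), \tag{4.7}$$
$$\|H_q(\lambda_j)\|\lesssim\|P_jE\bar q\|+\|q\|_* . \tag{4.8}$$

The left side of (4.5) is $r_mP_jE_m(I-\lambda_jC)T(\lambda_j)\bar q=r_mP_jE_m\bar q$. For $i\ge1$ the vector $C^i\bar q$ has no nonzero coordinate beyond the index $n-d=k$, so $H_q^{(3)}$ is constant by Lemma 3(i). The estimates in (4.5)–(4.7) then follow from Lemma 3(ii) and (4.1).

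For (4.8), put $y=T(\lambda_j)\bar q$. Lemma 3(iii) gives $\|My\|\le2\|P_jE\bar q\|$. Since $y=\bar q+\lambda_jCy$, we also have $\|\Omega y\|\le\|q\|_*+\|My\|$. It remains to apply (4.4).

(b) *Choice of the eigenvalue.* Let $h=\|H_{q_0}\|$. Since $r_m^2S\ge\kappa>\kappa_0$, (4.6) gives $h\ge r_m^2S/2\ge\kappa_0/2$. The polynomial $H_{q_0}$ has degree at most $d-1$, and the $d$ points $\lambda_j$ are separated by (3.2). By Lagrange interpolation there is an index $j$ with
$$\|H_{q_0}(\lambda_j)\|\gtrsim h. \tag{4.9}$$
We fix this index and put $w_0=P_jE\bar q_0$. For $\kappa_0$ large, (4.8) and (4.9) give
$$\|w_0\|\gtrsim h\gtrsim r_m^2S. \tag{4.10}$$

(c) *Vectors with $\bar q[1]=0$.* Suppose that $\|q\|_*\le2$ and $\bar q[1]=0$. We apply (4.2) to $q_0$ and $q$, taking for $\varphi$ the third coordinate. By (4.7), $\varphi(H_{q_0})=\kappa+\mathrm O(1)$ and $\varphi(H_q)=\mathrm O(1)$ are constants. So $\kappa\|H_q\|\lesssim h+\|H_q\|$, and for $\kappa_0$ large
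$$\|H_q\|\lesssim h/\kappa. \tag{4.11}$$

We apply (4.2) again, now with $\varphi$ such that $\varphi(H_{q_0}(\lambda_j))=\|H_{q_0}(\lambda_j)\|$. We evaluate at $\lambda_j$ and divide by this norm. By (4.9) and (4.11),
$$H_q(\lambda_j)=\alpha H_{q_0}(\lambda_j)+\mathrm O(1),\qquad \alpha=\frac{\varphi(H_q(\lambda_j))}{\|H_{q_0}(\lambda_j)\|}=\mathrm O(1/\kappa).$$
Applying $P_j$ to the first component and using (4.5), we obtain
$$\|P_jE\bar q\|\lesssim\frac{\|w_0\|}{\kappa}+\frac1{r_m}. \tag{4.12}$$

(d) *Conclusion.* Put $\delta=\min(\kappa/\|w_0\|,\,r_m)$ and $w=\delta w_0/S$. If $\|q\|_*\le1$, the vector $q'=q-(\bar q[1]/S)\,q_0$ satisfies the hypotheses of (c). Therefore
$$\delta P_jE\bar q-\bar q[1]\,w=\delta P_jE\,\overline{q'}=\mathrm O(1),$$
which is (4.3) by homogeneity. By (4.10),
$$\|w\|=\min\big(r_k^2,\ r_m\|w_0\|/S\big)\gtrsim\min(r_k^2,r_m^3)=b_n .$$
We finish by multiplying both $\delta$ and $w$ by $b_n/\|w\|=\mathrm O(1)$. □

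We now turn (4.3) into an exact perturbation, which keeps the degree of the minimal polynomial equal to $d$.

**Lemma 6.** *There is a constant $c_*$, depending only on $d$, with the following property. Let $\tau>0$, and consider a model of length $n$ whose frame is within $\tau_0-c_*\tau$ of a standard frame. Then there is a frame within $c_*\tau$ of the given one, with the same restriction of $\Gamma$ to $\mathcal U$, whose point $\tilde z$ and map $\tilde F$, formed by (3.5) with the same centres, satisfy*
$$\ell_i(\tilde F)=\ell_i(F)\quad(1\le i\le n),\qquad \tau b_n\le\|\tilde z-z\|\le2\tau b_n .$$

**Proof.** Take $j,\delta,w$ from Lemma 5, and let $\pi(t)=\prod_{l\ne j}(1-\lambda_lt)$. For $y\in\mathbb R^n$ put
$$q=\pi(C)^{-1}y,\qquad \nu(y)=\|(I-P_j)Ey\|+\|\Omega y\| .$$

For $l\ne j$ we have $T(\lambda_l)y=\pi_l(C)q$, where $\pi_l(t)=\pi(t)/(1-\lambda_lt)$. Lemma 3(iii) gives $\|M\pi_l(C)q\|\lesssim\nu(y)$. Up to factors bounded above and away from zero in modulus, the $\pi_l$ are the Lagrange polynomials for the $d-1$ nodes $1/\lambda_l$. Hence $\|MC^iq\|\lesssim\nu(y)$ for $0\le i\le d-2$. This also bounds $\Omega C^iq$ for $1\le i\le d-1$. Since $\pi(0)=1$, the identity $\Omega y=\Omega\pi(C)q$ then bounds $\Omega q$. Thus
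$$\|q\|_*\lesssim\nu(y). \tag{4.13}$$

Let $\alpha_1=\prod_{l\ne j}(-\lambda_l)$ and $\alpha_2=\prod_{l\ne j}(\lambda_j-\lambda_l)$. We can write
$$\pi(t)=\alpha_1t^{d-1}+g_1(t)=\alpha_2t^{d-1}+(1-\lambda_jt)g_2(t),$$
where $g_1$ and $g_2$ have degree at most $d-2$ and coefficients $\mathrm O(1)$. By the definition of $M$ and Lemma 3(iii),
$$y[1]=\alpha_1\bar q[1]+\mathrm O(\|q\|_*/\sigma),\qquad P_jEy=\alpha_2P_jE\bar q+\mathrm O(\|q\|_*).$$
Put $\delta'=\delta\alpha_1/\alpha_2=\mathrm O(1)$. From (4.3), (4.13) and $\|w\|\le\sigma$ we obtain
$$\big\|y[1]\,w-\delta'P_jEy\big\|\lesssim\nu(y).$$

The correspondence $((I-P_j)Ey,\Omega y)\mapsto y[1]w-\delta'P_jEy$ is therefore a well-defined linear map of norm $\mathrm O(1)$ on a finite-dimensional subspace of $\mathcal H\times\mathcal K$. We extend it by zero on the orthogonal complement. This gives operators $X:\mathcal H\to P_j\mathcal H$ and $Y:\mathcal K\to P_j\mathcal H$ of norm $\mathrm O(1)$ such that
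$$\delta'P_jEy+X(I-P_j)Ey+Y\Omega y-y[1]\,w=0\qquad\text{for all }y.$$
In other words, the map
$$\tilde F=F+\tau\big(\delta'P_je+X(I-P_j)e+Y\omega-w\big)$$
gives the same answers as $F$ to $\ell_1,\dots,\ell_n$.

It remains to find the frame of $\tilde F$. Put $\tilde\lambda_j=\lambda_j+\tau\delta'$, and $\tilde\lambda_l=\lambda_l$ for $l\ne j$. If $c_*\ge|\delta'|$, these numbers satisfy the first two inequalities of (3.2). Define
$$Z=\tau\sum_{l\ne j}\frac{XP_l}{\lambda_l-\tilde\lambda_j},\qquad \tilde P_l=(I+Z)P_l(I-Z)\quad(1\le l\le d).$$
Since $Z=P_jZ(I-P_j)$, we have $Z^2=0$. So the $\tilde P_l$ are complementary projections, and
$$\tilde A=\sum_l\tilde\lambda_l\tilde P_l=A+\tau\delta'P_j+\tau X(I-P_j).$$
As $\tilde Aw=\tilde\lambda_jw$, it follows that
$$\tilde F(x)=\tilde A(x-\tilde z)+(K+\tau Y)\omega(x),\qquad \tilde z=z+\tau w/\tilde\lambda_j .$$
Finally we set $\tilde\Gamma(t,u,\chi)=\Gamma(t,u,\chi)-t(\tilde z-z)/\sigma+\tau Y\chi$. Every element of the frame has changed by $\mathrm O(\tau)$, which determines $c_*$. The bounds on $\|\tilde z-z\|$ follow from $\frac12\le\tilde\lambda_j\le1$. □

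**Theorem 7.** *Let $d\ge2$, $0<R\le1$ and*
$$\rho_d=\max\big(2^{1/(d+1)},\ 3^{1/(2d)}\big).$$
*There is a constant $c=c(d,R)$ with the following property. For every $N\ge1$, every $p\ge3d(N+1)$ and every deterministic method making $N$ queries in $\mathbb R^p$, there exists $G\in\mathcal G(p,d,R)$ for which*
$$\|x_n-x^*\|\ge\exp(-c\,\rho_d^{\,n}),\qquad n=1,\dots,N+1 .$$
*The map $G$ can be taken of class $C^\infty$, with $J$ diagonalizable over $\mathbb R$.*

**Proof.** We fix $\eta=\min\big(\frac1{20},\tau_0/(4c_*)\big)$.

(a) *Orthogonal changes.* Let $Q$ be an orthogonal operator on $\mathcal H$. Let $\hat Q$ act on $\mathcal X$ as $Q$ on each copy of $\mathcal H$ in $\mathcal K$, and as the identity on the other factors. To *apply $Q$* means to replace $P_j,\Gamma,c_m$ by $QP_jQ^{-1}$, $Q\Gamma\hat Q^{-1}$, $Qc_m$.

This operation preserves standard frames and distances between frames. It replaces $z$ by $Qz$, $\Gamma\mathcal U$ by $Q\Gamma\mathcal U$, and $F$ by $Q\circ F\circ Q^{-1}$. If $Q$ fixes $x_i$ and $v_i$, then $f_i$ is replaced by $Qf_i$. The conditions (3.7) for the index $i$ are preserved whenever $Q$ fixes $x_i,v_i,f_1,\dots,f_{i-1}$.

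(b) *The construction.* For $n=0,\dots,N$ we construct a model of length $n$ with the following properties:

- the vectors $x_i,v_i,f_i$ lie in $\mathbb R^p$, and $\ell_1,\dots,\ell_n$ are the queries made by the method when it receives the answers $\ell_i(G)=\ell_i(\mathrm{id})-f_i$;
- the frame is within $2c_*(\eta+\dots+\eta^n)$ of a standard frame;
- $\|z-c_m\|\le4(r_{m+1}+\dots+r_n)$ for $1\le m\le n$.

By the choice of $\eta$, the last two properties imply admissibility and (3.4). For $n=0$ we take a standard frame. Suppose that the model of length $n<N$ is given. The method determines $\ell_{n+1}$, and we proceed in three steps.

*Step 1.* Let $W$ be the span of the $x_i,v_i,f_i$ with $i\le n$, and let $x^\perp$ be the component of $x_{n+1}$ orthogonal to $W$. Since $\Gamma\mathcal U$ has infinite dimension, it contains a vector $u\perp W$ with $\|u\|=\|x^\perp\|$. We apply an orthogonal operator that fixes $W$ pointwise and sends $u$ to $x^\perp$. We repeat this for $v_{n+1}$, with $W+\mathbb Rx_{n+1}$ in place of $W$. Now $x_{n+1}$ and $v_{n+1}$ belong to $\operatorname{span}\{f_1,\dots,f_n\}+\Gamma\mathcal U$.

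*Step 2.* Lemma 6 applies with $\tau=2\eta^{n+1}$. It gives a second frame with the same answers, the same space $\Gamma\mathcal U$, and
$$2r_{n+1}\le\|\tilde z-z\|\le4r_{n+1}.$$
At least one of $z$ and $\tilde z$ is at distance $r_{n+1}$ or more from $x_{n+1}$. We keep the corresponding frame and take that point as the new centre $c_{n+1}$. The new component $\omega_{n+1}$ vanishes, together with its derivative, at $x_1,\dots,x_n$, by (3.6) and (3.7). So $f_1,\dots,f_n$ are unchanged, and we have a model of length $n+1$.

*Step 3.* The space $W+\operatorname{span}\{x_{n+1},v_{n+1}\}$ is contained in $\mathbb R^p$ and has dimension at most $3n+2<p$. We apply an orthogonal operator that fixes it pointwise and sends $f_{n+1}$ into $\mathbb R^p$. This completes the induction.

After $N$ answers the method returns $x_{N+1}$. We choose between two frames once more as in Step 2, without adding a centre. By (3.4) and (3.7), the resulting model satisfies
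$$\|x_n-z\|\ge\tfrac34r_n,\qquad n=1,\dots,N+1. \tag{4.14}$$

(c) *Return to $\mathbb R^p$.* Let $V$ be the smallest $A$-invariant subspace containing $z$, $x_{N+1}$ and all the $x_i,v_i,f_i$. Since $A$ is annihilated by a polynomial of degree $d$, we have $\dim V\le d(3N+2)\le p$. After applying an orthogonal operator that fixes $x_{N+1}$ and all the $x_i,v_i,f_i$, we may assume that $V\subset\mathbb R^p$.

Let $\Pi$ be the orthogonal projection onto $V$, and put
$$G_0(x)=\Pi\,G(\Pi x)+(1-\lambda_1)(x-\Pi x),\qquad x\in\mathbb R^p .$$
By Property 2, $G_0$ is of class $C^\infty$, satisfies (1.1a), and has the fixed point $z$. Its Jacobian there is $I-A$ on $V$ and $(1-\lambda_1)I$ on the orthogonal complement of $V$. This matrix is annihilated by $\prod_j(t-1+\lambda_j)$, which has $d$ distinct real zeros. So $G_0\in\mathcal G(p,d,R)$. Moreover $\ell_i(G_0)=\ell_i(G)$ for $i\le N$. The method applied to $G_0$ therefore produces the points $x_1,\dots,x_{N+1}$.

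(d) *The rate.* Put $a_n=\log(1/r_n)+(n+4d)\log(1/\eta)$ for $n\ge1-2d$. From (3.1) we get
$$a_{n+1}\le\max(2a_{n-d},\ 3a_{n-2d+1}),\qquad n\ge0 .$$
Since $2\le\rho_d^{\,d+1}$ and $3\le\rho_d^{\,2d}$, induction gives $a_n\le c'\rho_d^{\,n}$ with $c'=c'(d,R)$. Together with (4.14) this proves the theorem. □

**Corollary 8.** *For fixed $d\ge4$ and $0<R\le1$,*
$$N_d(\varepsilon)=(d+1)\log_2\log(1/\varepsilon)+\mathrm O(1),\qquad\varepsilon\to0,$$
*and this number of queries is attained by the algorithm of Section 2, preceded by a bounded number of steps $x\leftarrow G(x)$.*

**Proof.** For $d\ge4$ we have $3^{d+1}\le4^d$, so $\rho_d=2^{1/(d+1)}$. If $N$ queries guarantee the accuracy $\varepsilon$ in every dimension, Theorem 7 gives $c\,2^{(N+1)/(d+1)}\ge\log(1/\varepsilon)$. The opposite bound is (2.4). □

If the coefficients of the minimal polynomial are given, (2.3) squares the error with $d$ evaluations. The next example shows that, over all such polynomials, this cost is also exact. It is a chain construction of the kind used in [1,6,12].

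**Example 9.** Let $d\ge1$, $g(t)=\frac12(1-\cos t)$ and $\xi_1=R/2$. Define recursively
$$g_i(t)=\begin{cases}t/2,& d\nmid i,\\ g(\xi_i)-g(t-\xi_i),& d\mid i,\end{cases}\qquad \xi_{i+1}=g_i(\xi_i).$$
For orthonormal vectors $u_1,\dots,u_{N+1}$ in $\mathbb R^p$, with $p\ge3N+2$, put
$$G(x)=\xi_1u_1+\sum_{i=1}^Ng_i(u_i^{\mathrm T}x)\,u_{i+1}.$$
This map is analytic, and its derivatives of all positive orders are bounded by $\frac12$. Its fixed point is $\sum\xi_iu_i$, which has norm at most $R$ because $\xi_{i+1}\le\xi_i/2$. Since $g_i'(\xi_i)=0$ when $d\mid i$, we have $J^d=0$.

Given a deterministic method, choose $u_n$ as soon as $x_n$ and $v_n$ are known, orthogonal to $u_1,\dots,u_{n-1}$ and to all $x_i,v_i$ with $i\le n$ (with $v_{N+1}=0$). This is consistent, because $g_i(0)=0$ implies that the $n$th answer involves only $u_1,\dots,u_n$. We obtain $\|x_{N+1}-x^*\|\ge\xi_{N+1}$. Since $g(t)\ge t^2/5$ on $[0,1]$, we have $\xi_{N+1}\ge\exp(-c\,2^{N/d})$ with $c=c(d,R)$.

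With a known annihilating polynomial of degree $d$, the worst-case cost is thus $d\log_2\log(1/\varepsilon)+\mathrm O(1)$. By Corollary 8, for $d\ge4$ the price of not knowing the polynomial is exactly one query for each squaring of the error.

**Remarks.** (1) Some restriction on $d$ is necessary in Corollary 8. For $d=1$ we have $J=\mu I$. Consider the secant iteration
$$\mu_n=\frac{(x_n-x_{n-1})^{\mathrm T}(G(x_n)-G(x_{n-1}))}{\|x_n-x_{n-1}\|^2},\qquad x_{n+1}=x_n+\frac{G(x_n)-x_n}{1-\mu_n}.$$
With $h_n=\|x_n-x^*\|$ we have $|\mu_n|\le\frac12$ and $|\mu_n-\mu|\le\max(h_n,h_{n-1})$. Hence $h_{n+1}\le3h_n\max(h_n,h_{n-1})$. The order is at least $(1+\sqrt5)/2$, which corresponds to about $1.44$ queries for each squaring instead of $2$.

(2) For $d=2$ and $d=3$ we have not determined the exact cost. By Theorem 7 and (2.4), the ratio $N_d(\varepsilon)/\log_2\log(1/\varepsilon)$ lies asymptotically between $2d/\log_23$ and $d+1$. The intervals are approximately $[2.52,3]$ and $[3.79,4]$.

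(3) Some restriction on the dimension is also necessary. If $p=d$, using one finite-difference Jacobian for two steps gives order three with $d+2$ evaluations, which is more efficient than order two with $d+1$; see [2,13].

(4) In $\mathcal H$ one map can serve for all $n$, provided that the method takes $x_n$ and $v_n$ in the span of the preceding answers. This holds for RRE, MPE, Anderson's method and Newton–GMRES started from $0$. Steps 1 and 3 can then be omitted, and Step 2 can be repeated indefinitely. The frames converge in norm, and the maps converge with their first derivatives, uniformly on bounded sets. The limit satisfies (1.1) on $\mathcal H$, and (4.14) for every $n$. On this problem the R-order of the method per query is at most $\rho_d$.

(5) Theorem 7 does not cover randomized methods or products with the transposed Jacobian. Its maps are not required to have a symmetric Jacobian, and only their first two derivatives are bounded independently of $N$. For maps with uniformly bounded higher derivatives, Example 9 shows that at most one query for each squaring can be saved. We do not know whether any saving is possible there.

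## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* **178** (2019) 327–360.

[2] R.P. Brent, Some efficient algorithms for solving systems of nonlinear equations, *SIAM J. Numer. Anal.* **10** (1973) 327–344.

[3] R. Brent, S. Winograd and P. Wolfe, Optimal iterative processes for root-finding, *Numer. Math.* **20** (1973) 327–341.

[4] C. Brezinski, Application de l'ε-algorithme à la résolution des systèmes non linéaires, *C. R. Acad. Sci. Paris Sér. A* **271** (1970) 1174–1177.

[5] C. Brezinski, S. Cipolla, M. Redivo-Zaglia and Y. Saad, Shanks and Anderson-type acceleration techniques for systems of nonlinear equations, arXiv:2007.05716, 2020.

[6] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* **184** (2020) 71–120.

[7] E. Gekeler, On the solution of systems of equations by the epsilon algorithm of Wynn, *Math. Comp.* **26** (1972) 427–436.

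[8] U. Jang and E.K. Ryu, Higher-order derivatives do not accelerate the computation of fixed points, arXiv:2607.05947, 2026.

[9] K. Jbilou, A survey of scalar and vector extrapolation, arXiv:2602.01301, 2026.

[10] K. Jbilou and H. Sadok, Some results about vector extrapolation methods and related fixed-point iterations, *J. Comput. Appl. Math.* **36** (1991) 385–398.

[11] A.S. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* **8** (1992) 153–175.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, New York, 1983).

[13] J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables* (Academic Press, New York, 1970).

[14] D. Scieur, A. d'Aspremont and F. Bach, Regularized nonlinear acceleration, *Math. Program.* **179** (2020) 47–83.

[15] A. Sidi, A convergence study for reduced rank extrapolation on nonlinear systems, arXiv:1807.03199, 2018.

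[16] S. Skelboe, Computation of the periodic steady-state response of nonlinear networks by extrapolation methods, *IEEE Trans. Circuits and Systems* **27** (1980) 161–175.

[17] D.A. Smith, W.F. Ford and A. Sidi, Extrapolation methods for vector sequences, *SIAM Rev.* **29** (1987) 199–233; Correction, *SIAM Rev.* **30** (1988) 623–624.

[18] H. Woźniakowski, Generalized information and maximal order of iteration for operator equations, *SIAM J. Numer. Anal.* **12** (1975) 121–135.
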